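\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\setwv}{[w_1, v_1] \times \cdots \times [w_n, v_n]}

\title{A Short Equilibrium Proof for Quasi-Proportional Auctions with Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a winners-pay quasi-proportional auction, each bidder receives a share proportional to the weight of their bid and pays their bid per unit received. Take the weight function $e^{cx}-1$ with $c>0$, and two or more bidders with positive values. Bax, Li, and Wen showed that if a bid vector has at least two positive bids and gives no bidder negative marginal utility, then some pure-strategy Nash equilibrium has bids at least as high. This note gives a shorter proof: among all such vectors above the given one, choose one with the largest sum. The proof needs only a first derivative and the extreme value theorem. We also recover their characterization and bounds for equilibrium bids, and we show that the equilibrium is unique.
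\end{abstract}

\section{Introduction}

A quasi-proportional auction \cite{tullock80,kelly97,mirrokni10} divides one item among $n \geq 2$ bidders by means of a weight function $f$. Given a vector $\bb$ of nonnegative bids, not all zero, the share of bidder $i$ is
\begin{equation}
a_i(\bb) = \frac{f(b_i)}{\sum_j f(b_j)}.
\end{equation}
Under the winners-pay rule, a bidder who values the whole item at $v_i>0$ obtains utility
\begin{equation}
u_i(\bb) = (v_i - b_i)\, a_i(\bb).
\end{equation}

For power weights $f(x)=x^p$, Mirrokni et al.\ \cite{mirrokni10} study equilibria when $0<p \leq 1$, and Wen et al.\ \cite{wen15} prove that one exists for every $p>0$. Bax et al.\ \cite{bax15} treat exponential weights $f(x)=e^{cx}-1$ with $c>0$. Their main result \cite[Theorem 2.4]{bax15} says that if a bid vector $\ww$ satisfies
\begin{equation} \label{hyp}
\forall i: \; w_i \leq v_i - \frac{1-e^{-cw_i}}{c} \cdot \frac{1}{1-a_i(\ww)},
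\end{equation}
then $\setwv$ contains a pure-strategy Nash equilibrium. The right side is defined for all $i$ exactly when $\ww$ has at least two positive bids.

Their proof, the only earlier one of this statement that we know, applies Brouwer's theorem to the best-response map. A second-derivative lemma from \cite{wen15} shows that the map is single-valued, and a further theorem shows that it sends the box into itself. The map must also be continuous.

We work with Inequality \ref{hyp} directly. Raising one bid cannot break any other bidder's inequality. So at a solution with the largest sum of bids, every inequality is tight, and a solution with every inequality tight is an equilibrium. This argument has the following advantages:
\begin{enumerate}
\item \textbf{No Fixed Point Theorem.} The equilibrium is a maximizer of a linear function on a compact set.
\item \textbf{No Second Derivatives.} Factoring the first derivative shows that it changes sign once.
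\item \textbf{No Analysis of the Best-Response Map.} We need neither its continuity nor an invariant box. The bound $\ww$ is simply a constraint in the maximization.
\end{enumerate}

The ingredients have precedents. The function $g_i$ that we use below appears in the first-order conditions of \cite{mirrokni10,wen15,bax15}, and Mirrokni et al.\ observe that it increases in the bidder's own bid for concave weights. Solving a monotone system by taking an extreme solution of the associated inequalities is a classical device. It underlies Tarski's fixed point theorem \cite{tarski55} and the least-element results of Cottle and Veinott \cite{cottle72} and Tamir \cite{tamir74}. Our contribution is to notice that Inequality \ref{hyp} is already such a system, so that the device replaces the whole best-response argument. We assume no result from these papers. Section \ref{sec_discussion} compares the proof with methods from the study of price competition.

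\section{Pure-Strategy Nash Equilibria}

Throughout this section, $f(x)=e^{cx}-1$ with $c>0$, there are $n \geq 2$ bidders, and all values are positive. Theorems \ref{peak} and \ref{exist} make up the proof of the main result. The rest of the section draws consequences.

We compare vectors coordinate by coordinate, and we call a bid vector \textit{contested} if it has at least two positive bids. Let $s_i(\bb) = \sum_{j \neq i} f(b_j)$, which is positive for every $i$ when $\bb$ is contested. Whenever $s_i(\bb)>0$, define
\begin{equation} \label{g}
g_i(\bb) = b_i + \frac{1-e^{-cb_i}}{c} \left( 1 + \frac{f(b_i)}{s_i(\bb)} \right).
\end{equation}
The factor in parentheses equals $1/(1-a_i(\bb))$, so Inequality \ref{hyp} says that $g_i(\ww) \leq v_i$ for all $i$. From the formula, $g_i$ is continuous, at least $b_i$, \textit{strictly increasing in $b_i$}, and \textit{nonincreasing in every other bid}.

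The first theorem describes a bidder's utility as their own bid varies.

\begin{theorem} \label{peak}
Fix the bids other than $b_i$, not all zero. Exactly one bid $b_i \geq 0$ gives $g_i(\bb)=v_i$, and it lies in $(0,v_i)$. Utility $u_i$ strictly increases up to that bid and strictly decreases after it. In particular, a contested $\bb$ is a pure-strategy Nash equilibrium if and only if $g_i(\bb)=v_i$ for all $i$.
\end{theorem}

\begin{proof}
Omit the subscript $i$, and let primes denote derivatives in the bidder's own bid $b$. From $a=f/(f+s)$ we get $a'=f's/(f+s)^2>0$. Since $f/f'=(1-e^{-cb})/c$,
\begin{equation} \label{sign}
u' = (v-b)a'-a = a' \left[ v-b-\frac{f}{f'}\left(1+\frac{f}{s}\right) \right] = a' \, (v-g).
\end{equation}
The function $g$ is continuous and strictly increasing, equals $0$ at $b=0$, and exceeds $v$ at $b=v$. So it crosses $v$ once, in $(0,v)$, and $u'$ is positive before the crossing and negative after it.
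\end{proof}

Next comes the main result.

\begin{theorem} \label{exist}
If a contested bid vector $\ww$ satisfies Inequality \ref{hyp}, then $\setwv$ contains a pure-strategy Nash equilibrium.
\end{theorem}

\begin{proof}
Every $\bb \geq \ww$ is contested, so the set
\[
K = \{ \bb \geq \ww : g_i(\bb) \leq v_i \text{ for all } i \}
\]
is well defined and closed. It contains $\ww$, and it lies in the box because $b_i \leq g_i(\bb)$. Hence some $\bb^*$ maximizes $b_1+\cdots+b_n$ over $K$.

Suppose $g_i(\bb^*)<v_i$ for some $i$, and raise $b^*_i$ slightly. Then $g_i$ stays below $v_i$ by continuity, and no other $g_j$ increases. The new vector is in $K$ and has a larger sum, which is impossible. So $g_i(\bb^*)=v_i$ for all $i$, and $\bb^*$ is an equilibrium by Theorem \ref{peak}.
\end{proof}

This is Theorem 2.4 of \cite{bax15} for every bid vector at which its hypothesis is defined, including those with some zero bids.\footnote{The entries of $\ww$ must be bids, that is, nonnegative. For $n=2$, taking $w_1=v_1$ and $w_2$ slightly negative satisfies Inequality \ref{hyp} formally, but no equilibrium has $b_1=v_1$.} Theorem \ref{peak} contains Theorems 2.1 and 2.2 of that paper. To get an equilibrium for all values and all $c>0$, we now exhibit a suitable $\ww$.

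\begin{corollary} \label{explicit}
Number the bidders so that $v_1 \geq \cdots \geq v_n$, and let $m_i=\min(v_i,v_2)$. There is a pure-strategy Nash equilibrium $\bb^*$ with
\[
\forall i: \; b^*_i \geq \max \left( \frac{m_i}{3}, \; m_i-\frac{2}{c} \right).
\]
\end{corollary}

\begin{proof}
Let $w_i$ be the right side, which is positive. The two largest entries of $\ww$ are equal, so $f(w_i) \leq s_i(\ww)$ for all $i$. Since $1-e^{-cx} \leq \min(cx,1)$,
\begin{equation} \label{estimate}
g_i(\ww) \leq \min \left( 3w_i, \; w_i+\frac{2}{c} \right) \leq m_i \leq v_i.
\end{equation}
Apply Theorem \ref{exist}.
\end{proof}

The last theorem is not needed for existence. Write $\br_i(\bb)$ for bidder $i$'s best response to the other bids in $\bb$. Part (a) is Theorem 2.3 of \cite{bax15}. Part (b) uses a standard largest-ratio argument, as in \cite[Section 5]{heymann23}. For completeness, we allow the item to be divided in any way, at no charge, when all bids are zero.

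\begin{theorem} \label{unique}
Let $\ww$ be contested and satisfy Inequality \ref{hyp}.
\begin{enumerate}
\item[(a)] If $\bb \geq \ww$, then $\br_i(\bb) \geq w_i$ for all $i$.
\item[(b)] Every pure-strategy Nash equilibrium $\bb$ satisfies $\bb \geq \ww$.
\end{enumerate}
Consequently, the auction has exactly one pure-strategy Nash equilibrium.
\end{theorem}

\begin{proof}
(a) If bidder $i$ bids $w_i$ and the others bid as in $\bb$, then $g_i$ is at most $g_i(\ww) \leq v_i$. So $g_i$ reaches $v_i$ at a bid of at least $w_i$, and that bid is $\br_i(\bb)$ by Theorem \ref{peak}.

(b) An equilibrium $\bb$ is contested. Indeed, a lone positive bidder gains by halving their bid, and if all bids are zero, then a bidder $i$ with at most half of the item gains by bidding $v_i/3$. So by Theorem \ref{peak}, $b_j>0$ and $g_j(\bb)=v_j$ for all $j$.

Let $\lambda$ be the largest of the ratios $f(w_j)/f(b_j)$, attained at $j=i$. Then $s_i(\ww) \leq \lambda s_i(\bb)$, so
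\[
\frac{f(w_i)}{s_i(\ww)} \geq \frac{f(b_i)}{s_i(\bb)}.
\]
If $\lambda>1$, then also $w_i>b_i$, and Equation \ref{g} gives $g_i(\ww)>g_i(\bb)=v_i$, contrary to Inequality \ref{hyp}. So $\lambda \leq 1$, which means $\bb \geq \ww$.

Finally, an equilibrium exists by Corollary \ref{explicit}. Each equilibrium is contested and satisfies Inequality \ref{hyp} with equality, so by (b) any two equilibria bound each other from below.
\end{proof}

Corollary 2.5 of \cite{bax15} asserts (a) for the bounds $m_i-2/c$. If $v_2 \leq 2/c$, none of these bounds is positive and there is nothing to prove. Otherwise $w_i=\max(0,m_i-2/c)$ defines a contested vector whose two largest entries are equal. Inequality \ref{estimate} holds for it, so (a) applies.

\section{Discussion} \label{sec_discussion}

We have shown that, for exponential weights, the equilibrium is the greatest contested solution of Inequality \ref{hyp}. The lower bounds of \cite{bax15} are therefore tight: the best of them is the equilibrium itself.

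Reading $-b_i$ as a price and $-v_i$ as a cost turns the auction into price competition with attraction demand, for which existence and uniqueness are well studied \cite{gallego06,nocke18}. Three methods from that area could be adapted to prove Theorem \ref{exist}. Each needs the first-order condition in Equation \ref{sign} to make use of Inequality \ref{hyp}, and each needs more besides.
\begin{enumerate}
\item \textbf{Supermodularity.} Milgrom and Roberts \cite{milgrom90} treat logit pricing as a game with supermodular log payoffs. This route invokes a lattice fixed point theorem, and one must still check that confining bids to the box excludes no profitable deviation.
\item \textbf{Aggregation.} One can solve each first-order condition in terms of a single aggregate and then solve for the aggregate \cite{nocke18}. Garimidi et al.\ \cite{garimidi26} take a route of this kind for a procurement auction with power weights. It requires the continuity and limits of implicitly defined functions, followed by a comparison with $\ww$.
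\item \textbf{Potentials.} Nocke and Schutz \cite{nocke25} prove existence in pricing games by maximizing an ordinal potential. Here such a potential is $\prod_i [(v_i-b_i)f(b_i)] / \sum_j f(b_j)$. It gives a very short proof of existence without bounds, once the zero vector is dealt with. Placing the maximizer above $\ww$ takes a second argument, such as Theorem \ref{unique}(b).
\end{enumerate}
The proof of Theorem \ref{exist} obtains existence and the bound in one step.

The proofs of Theorems \ref{peak}, \ref{exist}, and \ref{unique} also apply to $f(x)=x^p$ for any $p>0$. Replace $(1-e^{-cx})/c$ by $f(x)/f'(x)=x/p$, which is again continuous, increasing, and zero at zero. Use Equation \ref{sign} at positive bids and continuity of utility at zero. In place of the vector in Corollary \ref{explicit}, use the one whose entries all equal $\min_j v_j/(1+2/p)$. This reproves the existence theorem of \cite{wen15} and gives uniqueness for $p>1$, which that paper proves in a special case and poses as a problem in general. Given the similar results for pricing games, we claim no priority for uniqueness.

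The argument does depend on the payment rule. In an all-pay auction, the counterpart of $g_i$ is $(f+s)^2/(f's)$, which increases in $s$ once $s>f$. Raising one bid can then break another bidder's inequality. It would be interesting to know which payment rules between winners-pay and all-pay still allow a proof by maximizing the sum of bids.

\end{document}
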